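\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\underline{p}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Optimal Locality of Worst-case Delay in Wireless Networks with Non-uniform Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When jobs of different sizes must be sent without interruption, a standard way to approach the capacity of a wireless network is to use a common super slot longer than the largest job. The delay guarantee of every link then depends on that job, however distant it is. We ask over how many hops of the conflict graph this dependence has to extend. We consider single-hop traffic with $k\ge 2$ job sizes, a known load in the capacity region, and arrival counts whose variance is at most their mean. For a small throughput loss $\eps$, the answer in the worst case over topologies and sizes is $\Theta(2^{\log^* k}/\eps)$ hops. On every conflict graph, a precomputed multi-timescale schedule delivers a $1-\eps$ fraction of each link's traffic, with a worst-case delay proportional to the largest job within this radius. The factor of proportionality does not depend on the sizes. Conversely, on some bipartite graphs of maximum degree three, a radius smaller by a constant factor is not enough, even if the policy knows the future and the deadline is an arbitrary function of the largest job within the radius. If the radius is $o(2^{\log^* k})$, the fraction of capacity that can be guaranteed on general graphs tends to zero. For planar conflict graphs the radius is $\Theta(1/\eps)$.
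\end{abstract}

\section{Introduction}\label{sec:intro}
A wireless scheduler is expected to deliver high throughput and to meet deadlines. These goals are harder to reconcile when short messages and long transfers share the network, and a transmission cannot be interrupted once it has begun. Links finish their jobs at different moments, so every change of schedule wastes some air time.

Li and Vaidya \cite{lv} address this with a two-timescale CSMA protocol. The set of active links changes only at the boundaries of super slots of a common length $T\ge s^{max}$, where $s^{max}$ is the largest job size in the network. Their guarantee gives up a fraction $(s^{max}-1)/T$ of the capacity region. It also has a utility gap of order $T/V$, where $V$ is a parameter to which the worst-case delay is proportional. Near capacity, a single link with very long jobs therefore lengthens the deadline of every link.

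Some of this effect is unavoidable. A long transmission silences the neighbors of its link. Near capacity, the neighbors of those links must use the silent period, so they inherit its slow rhythm and pass it on. This leads to our question: \emph{if we give up a fraction $\eps$ of the throughput, how far from a long job must a link be before its deadline can ignore that job?}

A first answer is to cut the network into random clusters and give each cluster its own super slot. On a general graph with $n$ links, this needs clusters whose diameter grows like $\log n$. One might expect a much smaller radius to be impossible on expanders, which have no good clusters. One might instead hope for a radius that depends on $\eps$ alone. Both guesses are wrong. For a known feasible load and the arrival processes of Sec.~\ref{sec:model}, our contributions are the following.

\vspace{1mm}\noindent $\triangleright$ With $k$ job sizes, a radius of $O(2^{\log^* k}/\eps)$ hops suffices on every conflict graph. Each link keeps a $1-\eps$ fraction of its traffic. Its worst-case delay is $O(\eps^{-3}\lambda_{min}^{-1}\log 2n)$ times the largest job size within the radius, where $\lambda_{min}$ is the smallest link load. On planar graphs a radius of $O(1/\eps)$ suffices (Theorem~\ref{thm:upper}).

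\vspace{1mm}\noindent $\triangleright$ For $k\ge2$ and small $\eps$, both radii are optimal up to absolute constants in the worst case over graphs and sizes. The lower bound $\Omega(2^{\log^* k}/\eps)$ holds on bipartite graphs of maximum degree three. It applies to centralized policies that know the future and may drop any jobs, and it requires only that the total throughput be nearly preserved (Theorem~\ref{thm:lower}).

\vspace{1mm}\noindent $\triangleright$ On general graphs, $2^{\log^* k}$ is a threshold. With a radius of smaller order, no positive fraction of the capacity can be guaranteed (Theorem~\ref{thm:collapse}).

\vspace{1mm}
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} sets up the model. The algorithm is given in Sec.~\ref{sec:algorithm}. Sec.~\ref{sec:analysis} contains its analysis and the lower bounds, with the longer proofs placed in the appendices. Sec.~\ref{sec:conclusion} concludes.

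\section{Related Work}\label{sec:related}
Maximum-weight scheduling \cite{te} and adaptive CSMA \cite{jw} attain the capacity region. Shah \emph{et al.} \cite{stt} show that high throughput, low delay and low complexity cannot be combined on general graphs, under a standard complexity assumption. Neely \cite{neely} obtains worst-case delay bounds by allowing packet drops, and Li and Vaidya \cite{lv} adapt this to jobs of non-uniform sizes. Huang and Lin \cite{hl} reduce starvation by maintaining many schedules at once on virtual channels. Our tables of schedules play a similar role.

Several papers seek a separate guarantee for each link. Amir \emph{et al.} \cite{amir} schedule independent sets so that the waiting time of a vertex depends on its own degree or color. Jones and Modiano \cite{jm} replace a common frame by bounds on the inter-scheduling time of each link. In both, an activation lasts one slot, so the obstacle studied here is absent.

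Markakis \emph{et al.} \cite{mmt} and Sharifnassab and Tsitsiklis \cite{st} study how heavy-tailed traffic at one queue causes large delays at others. Their results concern the maximum-weight policy. We measure the propagation that non-preemption forces on every policy.

Graph partitioning was used for low-delay scheduling by Jung and Shah \cite{js}. Its limits are described by padded decompositions, whose padding parameter is $O(t)$ for $K_t$-minor-free graphs and $\Theta(\log n)$ for general graphs; see Abraham \emph{et al.} \cite{aggnt}. We use their theorem for the minor-free case. On general graphs, the same route would give a radius of $O(\eps^{-1}\log n)$. Since at most $n$ sizes are in use, our radius is always $O(\eps^{-1}2^{\log^* n})$.

The quantity $2^{\log^* k}$ is known from differential privacy. Beimel \emph{et al.} \cite{bns} and Bun \emph{et al.} \cite{bnsv} select an interior point of a data set by recursions that shrink the domain logarithmically. Cohen \emph{et al.} \cite{clnss} prove that private quasi-concave optimization over $k$ points has error $\widetilde\Theta(2^{\log^* k})$. Our Lemmas~\ref{lem:agree} and~\ref{lem:profiles} adapt the upper- and lower-bound recursions of this line of work, and we do not claim those recursions as new. Graphs of interlacing sequences go back to Kalton \cite{kalton}. We also use exponential clocks \cite{bnsch}, correlated sampling \cite{kt}, concentration for functions with few shared inputs \cite{finner,glss}, and degree reduction by expanders \cite{py}.

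We know of no earlier study of the radius considered here. The main new steps are the two connections to scheduling. Lemma~\ref{lem:reserve} turns agreement among neighbors into a non-preemptive schedule in which no link waits for a clock slower than its own deadline allows. Lemma~\ref{lem:energy} shows that any policy with high throughput must contain such an agreement.

\section{Problem Model}\label{sec:model}
The network has a set $\cE$ of $n$ single-hop links of unit capacity, and runs in slots $t=0,1,\dots$. Interference is given by an undirected conflict graph $G$ on $\cE$. We write $B(i,r)$ for the set of links within $r$ hops of link $i$ in $G$, including $i$. The capacity region $\Lambda$ is the convex hull of the indicator vectors of the independent sets of $G$.

\subsection{Job arrivals}
There are $k$ job types $0,\dots,k-1$, with positive integer sizes $s(0)<\dots<s(k-1)$. Link $i$ carries jobs of one type $m_i$, of size $s_i=s(m_i)$. Some types may be unused. A link with several types, as in \cite{lv}, is represented by mutually conflicting copies, one for each type.

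The load of link $i$ is $\lambda_i>0$ packets per slot. We assume $\lambda\in\Lambda$ and put $\lambda_{min}=\min_i\lambda_i$. Let $A_i(J)$ be the number of jobs that arrive at link $i$ during an interval $J$ of slots. Throughout, the arrivals are \emph{regular}, meaning that for all $i$ and $J$,
\begin{equation}\label{eq:regular}
\E A_i(J)=\lambda_i|J|/s_i,\qquad \operatorname{Var}A_i(J)\le \E A_i(J).
\end{equation}
Bernoulli arrivals, Poisson arrivals, and periodic arrivals with a uniform phase are all regular. The network starts empty.

\subsection{Link scheduling and job transmission}
Each job of link $i$ is either discarded or, once it has arrived, transmitted in $s_i$ consecutive slots. Let $x_i(t)=1$ if link $i$ sends a packet in slot $t$, and $x_i(t)=0$ otherwise. Adjacent links must satisfy $x_i(t)+x_j(t)\le1$. A \emph{policy} is any rule that obeys these constraints. It may be randomized and may use future arrivals. The throughput of link $i$ is
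\[
\theta_i=\liminf_{T\to\infty}\frac1T\sum_{t<T}\E x_i(t).
\]

\subsection{Worst-case delay guarantee}
Link $i$ has worst-case delay at most $D$ if every job that arrives in a slot $t$ and is not discarded is completed by slot $t+D$. The largest job size within $r$ hops of link $i$ is
\[
S_i(r)=\max_{j\in B(i,r)}s_j .
\]

\begin{definition}[Local deadlines]
Let $F:\mathbb N\to\mathbb N$. A policy is \emph{$(r,F)$-local} if every link $i$ has worst-case delay at most $F(S_i(r))$.
\end{definition}

This restricts only the deadlines. It does not restrict the information available to the policy.

\subsection{Useful definitions}
Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. Then $\log^* y$ is the least $j$ with $y\le\tow(j)$. Intervals consist of integers. An \emph{aligned block} of length $U$ is an interval $[lU,(l+1)U)$. The \emph{height} of an interval is the least $h$ such that it lies in an aligned block of length $2^h$.

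\subsection{Delay radius problem}
\begin{definition}[Delay radius]
For a class $\mathcal G$ of graphs, $\rho_{\mathcal G}(k,\eps)$ is the least $r$ with the following property. For every $G\in\mathcal G$ and every positive $\lambda\in\Lambda$, there is a function $F$ such that, for all choices of the $k$ sizes, the link types and the regular arrivals, some $(r,F)$-local policy has $\theta_i\ge(1-\eps)\lambda_i$ for all $i$.
\end{definition}

Thus $F$ may depend on the topology, the load, $k$ and $\eps$, but not on the sizes. Our goal is to determine $\rho_{\mathcal G}(k,\eps)$. Table~\ref{tab:notation} lists the main notation.

\begin{table}[h]
\centering
\begin{tabular}{|l|l||l|l|}\hline
$n$, $k$ & Numbers of links and of job types & $B(i,r)$ & Links within $r$ hops of $i$\\\hline
$m_i$, $s_i$ & Job type and size at link $i$ & $S_i(r)$ & Largest size in $B(i,r)$\\\hline
$\lambda_i$, $\theta_i$ & Load and throughput of link $i$ & $T_a$ & Super slot length of clock $a$\\\hline
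$p_i$ & Clock distribution of link $i$ & $W_i$ & Clocks that link $i$ may use\\\hline
$Q$ & Length of each clock's table & $P_i$ & Period of link $i$\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Multi-timescale Wireless Communication Algorithm}\label{sec:algorithm}
Fix $0<\eps<1$ and put $\eta=\eps/4$. We run one \emph{clock} for each type $a$. Its super slots are the aligned blocks of length $T_a$, the least power of two that is at least $s(a)/\eta$. In each of its super slots, a clock proposes an independent set. We first decide which clocks each link may follow, and then construct the schedule.

\subsection{Clock assignment}
A clock below $m_i$ may change too often for the jobs of link $i$. A clock above every type in $B(i,r)$ may change too rarely for its deadline. So link $i$ is confined to
\[
W_i=\Big[m_i,\ \max_{j\in B(i,r)}m_j\Big].
\]
At the same time, neighbors should nearly always follow the same clock.

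\begin{definition}[Clock assignment]
An \emph{$(r,\eta)$-assignment} gives each link $i$ a probability distribution $p_i$ supported on $W_i$, such that
\begin{equation}\label{eq:assign}
\sum_a\up_i(a)\ge1-\eta,\qquad\text{where }\ \up_i(a)=\min_{j\in B(i,1)}p_j(a).
\end{equation}
\end{definition}

We construct one by recursion. Put $K_0=3$, $K_j=2^{K_{j-1}-1}$, $R_{-1}=0$, and
\[
V_j=\lceil 18(3/2)^j/\eta\rceil,\qquad R_j=2R_{j-1}+V_j\qquad(j\ge0).
\]

\noindent\textbf{Algorithm 1: $\mathrm{Select}(f,j)$.}

\noindent\textbf{Input}: a labeling $f:\cE\to[0,K_j)$. Write $H_i(t)=[\min_{B(i,t)}f,\ \max_{B(i,t)}f]$.

\noindent\textbf{Output}: a random labeling $c$.
\begin{enumerate}
\item If $j=0$, give every link the candidates $0,1,2$ and go to step 4.
\item Let $f'(i)\in[0,K_{j-1})$ be the height of $H_i(R_{j-1}+1)$. Compute $h=\mathrm{Select}(f',j-1)$.
\item Let $J_i$ be the aligned block of length $2^{h(i)}$ that contains $f(i)$. The candidates of link $i$ are $\min J_i$, $\max J_i$ and $\lfloor(\min J_i+\max J_i)/2\rfloor$, in this order.
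\item Draw a fresh threshold $\tau$, common to all links, uniformly from $[2R_{j-1}+1,R_j]$. Let $c(i)$ be the first candidate of link $i$ that lies in $H_i(\tau)$.
\end{enumerate}

We run $\mathrm{Select}(f,L)$ with $L=\log^*k$ and $f(i)=\max_{u\in B(i,R_L)}m_u$, and set
\begin{equation}\label{eq:p}
p_i(a)=\Pr(c(i)=a).
\end{equation}

\noindent\textbf{Remark}: Only the distributions $p_i$ are kept. If the thresholds were frozen, a link that disagrees with its neighbors could starve. If they were redrawn over time, they would form a global clock, too fast for some links or too slow for others. The next step replaces them by random variables attached to the individual clocks.

\subsection{Link scheduling and rate control}
Take any $(r,\eta)$-assignment. Since $\lambda\in\Lambda$, there is a distribution $\mu$ on independent sets that contains each link $i$ with probability $\lambda_i$. Put
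\begin{equation}\label{eq:Q}
Q=\Big\lceil\frac{64\ln(2n)}{\eps^2\lambda_{min}}\Big\rceil,\qquad P_i=Q\,T_{\max W_i}.
\end{equation}
The \emph{periods} of link $i$ are the aligned blocks of length $P_i$.

\vspace{1mm}\noindent\textbf{Algorithm 2: Reservation, admission and transmission.}
\begin{enumerate}
\item \emph{Tables.} Give each clock a table of $Q$ entries $(\xi,I)$. Here $\xi$ is exponential with mean $1$, the set $I$ has law $\mu$, and all draws are independent. In slot $t$, clock $a$ displays its entry number $\lfloor t/T_a\rfloor\bmod Q$, denoted by $(\xi_a(t),I_a(t))$.
\item \emph{Link scheduling.} Link $i$ \emph{follows} clock $a$ in slot $t$ if $\up_i(a)>0$ and
\begin{equation}\label{eq:follow}
\frac{\up_i(a)}{\xi_a(t)}>\frac{p_i(a')}{\xi_{a'}(t)}\qquad\text{for all }a'\ne a.
\end{equation}
The slot is \emph{reserved} for link $i$ if it follows a clock $a$ with $i\in I_a(t)$.
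\item \emph{Test.} Before operation begins, redraw the tables until every link $i$ has at least $(1-\eta)^2\lambda_iP_i$ reserved slots in $[0,P_i)$.
\item \emph{Rate control.} Let $C_i$ be $\lfloor T_{m_i}/s_i\rfloor$ times the number of reserved aligned blocks of length $T_{m_i}$ in a period. In each period, link $i$ admits the first $C_i$ arrivals and refuses the others.
\item \emph{Job transmission.} The admitted jobs are sent in the reserved blocks of the next period, at most $\lfloor T_{m_i}/s_i\rfloor$ in each block.
\end{enumerate}

\subsection{Computation/communication requirements}
Once the tables are fixed, a link needs only a common slot counter, its vectors $p_i$ and $\up_i$, the numbers $\xi$, and its own membership in the sets $I$. It performs $O(k)$ arithmetic operations per slot and sends no control messages. The set-up requires knowledge of $\lambda$ and samples from $\mu$. We make no claim that the set-up is efficient on general graphs; compare \cite{stt}.

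\section{Performance Analysis}\label{sec:analysis}
We first analyze the two algorithms, and then show that no policy has an essentially smaller radius.

\begin{lemma}[Clock agreement]\label{lem:agree}
\emph{On every graph, (\ref{eq:p}) defines an $(r,\eta)$-assignment for all $r\ge152\cdot2^{\log^*k}/\eta$. On a $K_t$-minor-free graph, an $(r,\eta)$-assignment exists with $r=O(t/\eta)$.}
\end{lemma}

The proof is an induction on the depth of Algorithm 1 and is given in Appendix~\ref{app:agree}.

\begin{lemma}[Collision-free reservations]\label{lem:reserve}
\emph{For any $(r,\eta)$-assignment, Algorithm 2 has the following properties.}
\begin{enumerate}
\item[(a)] \emph{No slot is reserved for two adjacent links.}
\item[(b)] \emph{The slots reserved for link $i$ form a union of aligned blocks of length $T_{m_i}$, and repeat with period $P_i$.}
\item[(c)] \emph{A draw of the tables passes the test with probability at least $1/2$.}
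\end{enumerate}
\end{lemma}

This is proved in Appendix~\ref{app:reserve}.

\begin{theorem}[Throughput with local worst-case delay]\label{thm:upper}
\emph{Consider any conflict graph, any $k$ job sizes, and regular arrivals with a known positive load $\lambda\in\Lambda$. Let $0<\eps<1$ and $r=\lceil608\cdot2^{\log^*k}/\eps\rceil$. Algorithm 2 gives every link $i$ a throughput $\theta_i\ge(1-\eps)\lambda_i$ and a worst-case delay of at most}
\[
\frac{16Q}{\eps}\,S_i(r)=O\Big(\frac{\log 2n}{\eps^3\lambda_{min}}\Big)\,S_i(r).
\]
\emph{It uses no future arrivals and never drops an admitted job. If $G$ is $K_t$-minor-free, the same holds with $r=O(t/\eps)$.}
\end{theorem}

\begin{IEEEproof}
Use the assignment of Lemma~\ref{lem:agree}. By Lemma~\ref{lem:reserve}, tables that pass the test exist, and all transmissions are uninterrupted and collision-free. An admitted job is completed in the period after its arrival. Since $T_a<2s(a)/\eta$, its delay is less than $2P_i\le16QS_i(r)/\eps$.

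Let $A$ be the number of arrivals in a period of link $i$, and let $\nu=\lambda_iP_i/s_i$ be its mean. We have $\lfloor T_{m_i}/s_i\rfloor\ge(1-\eta)T_{m_i}/s_i$, so the test gives
\[
C_i\ge(1-\eta)^3\nu\ge(1-3\eta)\nu.
\]
Also $\nu\ge\lambda_iQ\ge\eta^{-2}$, so (\ref{eq:regular}) gives $\E|A-\nu|\le\sqrt\nu\le\eta\nu$. Hence the expected number of jobs admitted in each period is
\[
\E\min\{A,C_i\}\ge\min\{\nu,C_i\}-\E|A-\nu|\ge(1-4\eta)\nu .
\]
Multiplying by $s_i/P_i$ gives $\theta_i\ge(1-\eps)\lambda_i$.
\end{IEEEproof}

\begin{theorem}[Optimality of the radius]\label{thm:lower}
\emph{There are absolute constants $c_0,\eps_0>0$ such that, for all $k\ge2$ and $0<\eps\le\eps_0$, there is a bipartite conflict graph of maximum degree at most three, with $O(k^2/\eps)$ links and fixed link types, that has the following property. Let $\lambda_i=1/2$ for all $i$. For every $F$ there are job sizes such that, under any regular arrivals, every $(r,F)$-local policy with $r\le c_0\,2^{\log^*k}/\eps$ satisfies}
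\[
\sum_i\theta_i<(1-\eps)\sum_i\lambda_i .
\]
\emph{For $r\le c_0/\eps$, the graph can be taken to be a path.}
\end{theorem}

\begin{theorem}[Throughput collapse]\label{thm:collapse}
\emph{Let $q\ge2$ be an integer and let $1\le r\le2^{\log^*k-\log^*q-7}$. There is a $q$-partite conflict graph, with fixed link types, that has the following property. Let $\lambda_i=1/q$ for all $i$. For every $F$ there are job sizes such that, under any regular arrivals, every $(r,F)$-local policy satisfies}
\[
\sum_i\theta_i\le\frac2q\sum_i\lambda_i .
\]
\end{theorem}

In both theorems the load lies in $\Lambda$, by equal time-sharing among the parts of the graph. The proofs decompose the activity of each link by timescale. Neighbors with high throughput must be negatively correlated at timescales below their deadlines, and so must fluctuate at common timescales. Sampling a timescale according to its share of the variance then lets them agree on a type. Appendix~\ref{app:profiles} constructs inputs on which such agreement is rare, and Appendix~\ref{app:energy} turns this into a bound on throughput. The theorems follow in Appendices~\ref{app:lower} and~\ref{app:collapse}.

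Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the delay radius.

\begin{corollary}[Delay radius]
\emph{For $k\ge2$ and $0<\eps\le\eps_0$,}
\[
\rho_{\mathcal G}(k,\eps)=\Theta\big(2^{\log^*k}/\eps\big)
\]
\emph{when $\mathcal G$ is the class of all graphs, or the class of bipartite graphs of maximum degree at most three. For the classes of paths, trees and planar graphs, $\rho_{\mathcal G}(k,\eps)=\Theta(1/\eps)$. The implied constants are absolute.}
\end{corollary}

\noindent\textbf{Remark} (\emph{throughput-locality tradeoff}): Consider the largest fraction of every feasible load that a radius $r=r(k)\ge1$ can guarantee on all graphs. It tends to $1$ if $r/2^{\log^*k}\to\infty$, by Theorem~\ref{thm:upper}. It tends to $0$ if $r/2^{\log^*k}\to0$, by Theorem~\ref{thm:collapse}. Above the threshold a linear $F$ is enough. Below it, no growth rate of $F$ helps.

\vspace{1mm}\noindent\textbf{Remark} (\emph{utility}): Suppose that the arrivals are regular but the offered load may lie outside $\Lambda$. Let $U$ be non-negative, non-decreasing, concave and differentiable, as in \cite{lv}. Let $\lambda^*$ maximize $\sum_iU(\lambda^*_i)$ among the vectors of $\Lambda$ that do not exceed the offered load. No policy has a larger utility. Remove the links with $\lambda^*_i=0$ and thin the other arrivals independently to the rates $\lambda^*_i$, which preserves (\ref{eq:regular}). Since $U((1-\eps)y)\ge(1-\eps)U(y)$, Theorem~\ref{thm:upper} applied to $\lambda^*$ attains a $1-\eps$ fraction of the optimal utility. Jobs are refused only on arrival, so the dropping penalty of \cite{lv} is never paid.

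\section{Conclusion and Remarks}\label{sec:conclusion}
We have determined, up to constant factors, how far the delay of a long non-preemptive job must spread when a small fraction $\eps$ of a known feasible load may be lost. In the worst case over topologies and sizes, the distance is $\Theta(2^{\log^*k}/\eps)$ hops. The dependence on $k$ cannot be removed, but it is very mild: $2^{\log^*k}\le32$ whenever $k\le2^{65536}$. Our constants are not optimized, and the lower bounds use widely separated sizes. We do not know the best factor in front of $S_i(r)$. It also remains open whether a queue-driven CSMA protocol can attain the same radius without knowing the load.

\appendices

\section{Proof of Lemma \ref{lem:agree}}\label{app:agree}
We show by induction on $j$ that $c=\mathrm{Select}(f,j)$ satisfies, for every link $i$:
\begin{enumerate}
\item[(i)] $c(i)$ is always defined, and lies in $H_i(R_j)$;
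\item[(ii)] $c$ is constant on $B(i,1)$ with probability at least $1-\sum_{l\le j}6/V_l$.
\end{enumerate}
Put $R=R_{j-1}$.

\vspace{1mm}\noindent$\triangleright$ \emph{Some candidate lies in $H_i(2R+1)$.} For $j=0$, the label $f(i)$ is itself a candidate. Let $j\ge1$. Every $u\in B(i,R)$ satisfies
\[
B(i,1)\subseteq B(u,R+1)\subseteq B(i,2R+1).
\]
By induction, $h(i)$ lies between two values of $f'$ on $B(i,R)$. Therefore
\begin{equation}\label{eq:sandwich}
\text{height of }H_i(1)\ \le\ h(i)\ \le\ \text{height of }H_i(2R+1).
\end{equation}
The interval $H_i(2R+1)$ contains $f(i)\in J_i$. If it is not contained in $J_i$, it contains an endpoint of $J_i$. Otherwise, by (\ref{eq:sandwich}), its height equals $h(i)$. Then either $J_i$ is a single point, or $H_i(2R+1)$ meets both halves of $J_i$ and contains the third candidate. Since $2R+1\le\tau\le R_j$, this proves (i).

\vspace{1mm}\noindent$\triangleright$ \emph{Neighbors usually agree.} For $j=0$, all links have the same candidates. For $j\ge1$, (\ref{eq:sandwich}) gives $H_i(1)\subseteq J_i$. So if $h$ is constant on $B(i,1)$, all links of $B(i,1)$ have the same block and the same candidates. For each $u\in B(i,1)$,
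\[
H_i(\tau-1)\subseteq H_u(\tau)\subseteq H_i(\tau+1).
\]
These links therefore make the same choice, unless a candidate lies in $H_i(\tau+1)\setminus H_i(\tau-1)$. Each of the three candidates does so for at most two of the $V_j$ values of $\tau$, and $\tau$ is independent of the candidates. This proves (ii).

\vspace{1mm}\noindent$\triangleright$ \emph{Parameters.} Induction gives $K_j\ge\tow(j)+2$, so $K_L\ge k$ for $L=\log^*k$. Moreover,
\[
\sum_{j\le L}\frac6{V_j}\le\frac\eta3\sum_{j\ge0}\Big(\frac23\Big)^j=\eta,\qquad
R_L=\sum_{j\le L}2^{L-j}V_j\le\frac{19\cdot2^L}{\eta}\sum_{j\ge0}\Big(\frac34\Big)^j=\frac{76\cdot2^L}\eta .
\]
For the input $f$ used in (\ref{eq:p}), every $u\in B(i,R_L)$ satisfies $m_i\le f(u)\le\max_{j\in B(i,2R_L)}m_j$. By (i), $c(i)\in W_i$ whenever $r\ge2R_L$. Finally, $\up_i(a)$ is at least the probability that $c$ equals $a$ throughout $B(i,1)$. Summing over $a$ and using (ii) gives (\ref{eq:assign}).

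\vspace{1mm}\noindent$\triangleright$ \emph{Minor-free graphs.} By \cite[Theorem 3]{aggnt}, there are absolute constants $C,\delta_0>0$ with the following property. For every $r$, a $K_t$-minor-free graph has a random partition into parts of diameter at most $r$ in $G$, such that each ball of radius $\delta r$, with $\delta\le\delta_0$, lies in one part with probability at least $2^{-Ct\delta}$. Take $r\ge\max\{Ct/\eta,1/\delta_0\}$ and $\delta=1/r$. Let $c(i)$ be the largest type in the part of $i$. Then $c(i)\in W_i$, and $c$ is constant on $B(i,1)$ with probability at least $2^{-\eta}\ge1-\eta$. As before, (\ref{eq:p}) is an $(r,\eta)$-assignment. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:reserve}}\label{app:reserve}
\noindent(a) Let $i$ and $j$ be equal or adjacent, so that $\up_i\le p_j$ and $\up_j\le p_i$. If $i$ followed $a$ and $j$ followed $a'\ne a$ in the same slot, (\ref{eq:follow}) would give
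\[
\frac{\up_i(a)}{\xi_a}>\frac{p_i(a')}{\xi_{a'}}\ge\frac{\up_j(a')}{\xi_{a'}}>\frac{p_j(a)}{\xi_a}\ge\frac{\up_i(a)}{\xi_a},
\]
which is impossible. So a link follows at most one clock. Two adjacent links with the same reserved slot would follow the same clock $a$ and both belong to the independent set $I_a(t)$, which is also impossible.

\vspace{1mm}\noindent(b) Both $p_i$ and $\up_i$ vanish outside $W_i$. The reservations of link $i$ thus depend only on the entries displayed by the clocks $a\in W_i$. For each of these clocks, $T_{m_i}$ divides $T_a$ and $QT_a$ divides $P_i$.

\vspace{1mm}\noindent(c) Let $Y_t$ indicate that slot $t$ is reserved for link $i$. In a fixed slot, the displayed entries are independent. If $\up_i(a)>0$, condition (\ref{eq:follow}) says that an exponential variable of rate $\up_i(a)$ is smaller than independent ones of total rate $1-p_i(a)$. This has probability
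\[
\frac{\up_i(a)}{\up_i(a)+1-p_i(a)}\ge\up_i(a).
\]
The sets $I$ are independent of the numbers $\xi$. So $\pi=\E Y_t$ does not depend on $t$, and $\pi\ge(1-\eta)\lambda_i$ by (\ref{eq:assign}).

Finner's inequality \cite{finner} states that $\E\prod_tZ_t\le\prod_t(\E Z_t^\sigma)^{1/\sigma}$ if the $Z_t$ are non-negative functions of independent variables and each variable is an argument of exactly $\sigma$ of the functions. Each entry of each clock in $W_i$ is displayed in exactly $\sigma=P_i/Q$ slots of $[0,P_i)$. Put $Y=\sigma^{-1}\sum_{t<P_i}Y_t$. Taking $Z_t=e^{-uY_t/\sigma}$ with $u>0$, we get
\[
\E e^{-uY}\le(1-\pi+\pi e^{-u})^Q .
\]
The right side is the Laplace transform of a binomial variable with parameters $Q$ and $\pi$. The usual Chernoff argument gives
\[
\Pr\big(Y<(1-\eta)\pi Q\big)\le e^{-\eta^2\pi Q/2}\le\frac1{2n},
\]
where we used $\pi\ge\lambda_{min}/2$ and (\ref{eq:Q}). Outside this event, link $i$ has $\sigma Y\ge(1-\eta)^2\lambda_iP_i$ reserved slots. A union bound over the links completes the proof. \hfill$\blacksquare$

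\section{Profiles on Which Agreement Is Rare}\label{app:profiles}
A \emph{profile} is a non-decreasing vector $v=(v_1,\dots,v_d)$ of non-negative integers. Two profiles $v,v'$ \emph{interlace} if $v_j\le v'_{j+1}$ and $v'_j\le v_{j+1}$ for all $j<d$. Every profile interlaces with itself. If consecutive members of $v^{(0)},\dots,v^{(l)}$ interlace and $l<d$, then
\begin{equation}\label{eq:chain}
v^{(l)}_1\le v^{(l-1)}_2\le\dots\le v^{(0)}_{l+1}\le v^{(0)}_d .
\end{equation}
We will give a link with profile $v$ the type $v_1$. Then (\ref{eq:chain}) will bound the types near it by $v_d$.

For an integer $M\ge2$, put $N_0=M^M$ and $N_{L+1}=N_L^{N_L}$.

\begin{lemma}[Hard profiles]\label{lem:profiles}
\emph{Let $q,M\ge2$, $L\ge0$ and $d=2^L$. On a finite set $\Omega$ with the uniform distribution, there are random profiles $v^1,\dots,v^q$ of length $d$ and a random integer $w$ such that:}
\begin{enumerate}
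\item[(a)] \emph{the profiles interlace pairwise, and $v^b_d\le w<N_L$ for all $b$;}
\item[(b)] \emph{for all $b\ne b'$ and all functions $\alpha,\beta$ from profiles to non-negative integers,}
\[
\Pr\big(\alpha(v^b)=\beta(v^{b'})\in[v^b_1,w]\big)\le4/M .
\]
\end{enumerate}
\emph{For fixed $q$ and $M$, we have $|\Omega|=O(N_L^2)$.}
\end{lemma}

\begin{IEEEproof}
For a base $N$, let $\hgt_N(y,z)$ be the least $h$ such that $y$ and $z$ lie in one aligned block of length $N^h$. We prove (b) with the bound $3/M+\sum_{j<L}1/N_j$. This is at most $3/M+2/M^M\le4/M$.

\vspace{1mm}\noindent\textbf{Induction basis}: Choose $h$ uniformly from $[1,M]$, and then a uniform aligned block $J\subseteq[0,M^M)$ of length $M^h$. Let $v^1,\dots,v^q$ be independent uniform points of $J$, and let $w=\max J$. All probabilities are rational, so this can be realized on a finite uniform space. Part (a) is immediate. Each $v^b$ is uniform on $[0,M^M)$ given $h$, and is therefore independent of $h$.

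With probability $1-1/M$ we have $\hgt_M(v^b,v^{b'})=h$. In that case, a common output in $J$ forces
\[
\hgt_M(\alpha(v^b),v^b)=h\qquad\text{or}\qquad\hgt_M(\beta(v^{b'}),v^{b'})=h.
\]
Each left side is independent of $h$, so each equality has probability at most $1/M$. The total is at most $3/M$.

\vspace{1mm}\noindent\textbf{Induction step}: Take the profiles of level $L$ and write $N=N_L$. Choose $z$ uniformly from $[0,N^N)$, independently of them. Let $J_h=[l_h,u_h]$ be the aligned block of length $N^h$ that contains $z$. Replace $w$ by $u_w$, and each profile $v$ by
\[
\hat v=(l_{v_d},\dots,l_{v_1},u_{v_1},\dots,u_{v_d}).
\]
As $h$ grows, $l_h$ is non-increasing and $u_h$ is non-decreasing. So $\hat v$ is a profile with last entry at most $u_w<N^N$. If $v$ and $v'$ interlace, then
\[
l_{v_{j+1}}\le l_{v'_j},\qquad l_{v_1}\le z\le u_{v'_1},\qquad u_{v_j}\le u_{v'_{j+1}},
\]
and the same holds with $v$ and $v'$ exchanged. This proves (a).

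For (b), suppose that $\alpha(\hat v^b)=\beta(\hat v^{b'})$ lies in $[l_{v^b_d},u_w]$, which is contained in $J_w$. Then
\[
h^*:=\hgt_N(\alpha(\hat v^b),z)=\hgt_N(\beta(\hat v^{b'}),z)\le w .
\]
For each fixed $z$, the two middle expressions are functions of $v^b$ and of $v^{b'}$ respectively. The induction hypothesis therefore bounds the probability of this event together with $h^*\ge v^b_1$.

It remains to bound $\Pr(h^*<v^b_1)$. Condition on $v^b$ and on the block $J_{v^b_1}$, where we may assume $v^b_1\ge1$. These determine $\hat v^b$, while $z$ remains uniform in the block. The inequality $h^*<v^b_1$ requires $z$ to fall in the one of its $N$ equal sub-blocks that contains $\alpha(\hat v^b)$. This has probability at most $1/N$, which completes the induction.

Finally, $|\Omega|$ is the size of the basis space times $N_1\cdots N_L$. This product is at most $N_L^2$, because $N_{j+1}\ge N_j^2$.
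\end{IEEEproof}

For $N\ge2$ we have $3\log_2N\le N^2$, and so $N_{L+1}^3\le2^{N_L^3}$. Hence $N_L\le\tow(L+\log^*(M^{3M}))$. Given $k$ and $M$, we will take
\begin{equation}\label{eq:L}
L=\log^*k-1-\log^*(M^{3M}).
\end{equation}
If $L\ge0$, then $N_L\le\tow(\log^*k-1)<k$, so all entries of the profiles are valid types.

\section{A Throughput Inequality for Arbitrary Policies}\label{app:energy}
Enlarging $F$ only weakens the deadlines, so we assume that $F$ is non-decreasing and $F(s)\ge s$. Given $0<\gamma<1$, put $U_0=1$ and choose in turn
\begin{equation}\label{eq:sizes}
s(a)=\lceil U_a/\gamma^2\rceil,\qquad U_{a+1}=\text{a multiple of $U_a$ that is at least }8F(s(a))/\gamma^2\qquad(0\le a<k).
\end{equation}

Fix a policy and a horizon $T$ divisible by $U_k$. Regard $x_i$ as a function of the random outcome of the arrivals and the policy, and of a uniform slot in $[0,T)$. In the remaining appendices, $\E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the mean, inner product and $L^2$ norm on this space. Let $\Pi_a$ average a function over each aligned block of length $U_a$, separately for each outcome. The $\Pi_a$ are orthogonal projections onto a decreasing sequence of subspaces. So the differences $\Delta_a=\Pi_a-\Pi_{a+1}$ are mutually orthogonal projections, and they vanish on constants.

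\begin{lemma}[Timescales of a link]\label{lem:scales}
\emph{With the sizes (\ref{eq:sizes}), every link $i$ satisfies}
\begin{equation}\label{eq:slow}
\|x_i-\Pi_{m_i}x_i\|\le\gamma .
\end{equation}
\emph{If its worst-case delay is at most $F(s(a))$ for some $a\ge m_i$, then}
\begin{equation}\label{eq:fast}
\E(\Pi_{a'}x_i-\lambda_i)^+\le\gamma\qquad\text{for all }a<a'\le k .
\end{equation}
\end{lemma}

\begin{IEEEproof}
At most $2T/s_i$ jobs start in $[0,T)$. So $x_i$ is non-constant on at most $4T/s_i$ aligned blocks of length $U_{m_i}$. Its variance on each of them is at most $1/4$. Hence $\|x_i-\Pi_{m_i}x_i\|^2\le U_{m_i}/s_i\le\gamma^2$.

Next put $D=F(s(a))\ge s_i$ and $U=U_{a'}\ge8D/\gamma^2$. Let $J$ be an aligned block of length $U$, and let $J'$ be $J$ together with the preceding $D$ slots, cut off at time $0$. At most $s_iA_i(J')$ packets are sent in $J$. By (\ref{eq:regular}), this quantity has mean at most $\lambda_iU+D$ and standard deviation at most $\sqrt{s_i(U+D)}\le\sqrt{2DU}$. The left side of (\ref{eq:fast}) is thus at most $D/U+\sqrt{2D/U}\le\gamma$.
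\end{IEEEproof}

Now take the profiles of Lemma~\ref{lem:profiles}, with $N_L\le k$, and use the sizes (\ref{eq:sizes}) with $\gamma=M^{-1/2}$. Consider any network that contains a distinct link for each pair $(\omega,b)\in\Omega\times\{1,\dots,q\}$. We call these links \emph{ports}. Port $(\omega,b)$ has profile $v^b(\omega)$, type $v^b_1(\omega)$ and load $1/q$. Its \emph{group} is the set of ports $(\omega',b)$ with the same $b$ and the same profile. Let $g^b_\omega$ be the average of $x_u$ over the ports $u$ of this group. Writing $\avg_\omega$ for the average over $\Omega$, put
\[
\Psi=\frac1{|\Omega|}\sum_{\text{ports }u}\E x_u=\avg_\omega\sum_b\E g^b_\omega,\qquad
X=\avg_\omega\sum_{b\ne b'}\langle g^b_\omega,g^{b'}_\omega\rangle ,
\]
where the last sum is over ordered pairs.

\begin{lemma}[Throughput inequality]\label{lem:energy}
\emph{If every port with profile $v$ has worst-case delay at most $F(s(v_d))$, then}
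\[
\Psi^2\le\frac\Psi q+X+\frac{3q^2}{\sqrt M}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\bar g^b_\omega=\Pi_{w(\omega)+1}\,g^b_\omega$. We omit $\omega$ from the notation. The functions $g^b$ and $\bar g^b$ take values in $[0,1]$ and have the same mean. Since $w\ge v^b_d$, Lemma~\ref{lem:scales} and convexity give
\begin{equation}\label{eq:group}
\|g^b-\Pi_{v^b_1}g^b\|\le\gamma,\qquad\E(\bar g^b-1/q)^+\le\gamma .
\end{equation}

\vspace{1mm}\noindent$\triangleright$ \emph{Diagonal terms.} For $y\in[0,1]$ we have $y^2\le y/q+(y-1/q)^+$. Hence
\begin{equation}\label{eq:diag}
\|\bar g^b\|^2\le\E g^b/q+\gamma .
\end{equation}

\vspace{1mm}\noindent$\triangleright$ \emph{Cross terms.} Fix $b\ne b'$. Let $e_a=\|\Delta_ag^b\|^2$ and $e'_a=\|\Delta_ag^{b'}\|^2$. The vector $e$ depends on $\omega$ only through $v^b$, and $e'$ only through $v^{b'}$. By orthogonality, $\sum_ae_a\le\|g^b-1/2\|^2\le1/4$, and likewise for $e'$. We have the identity
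\[
\langle g^b,g^{b'}\rangle=\langle g^b-\Pi_{v^b_1}g^b,\,g^{b'}\rangle+\sum_{a=v^b_1}^{w}\langle\Delta_ag^b,\Delta_ag^{b'}\rangle+\langle\bar g^b,\bar g^{b'}\rangle .
\]
Together with (\ref{eq:group}), it gives
\begin{equation}\label{eq:cross}
\langle\bar g^b,\bar g^{b'}\rangle\le\langle g^b,g^{b'}\rangle+\gamma+\sum_{a=v^b_1}^w\sqrt{e_ae'_a}.
\end{equation}

We bound the last sum by correlated sampling. Complete $e$ and $e'$ to probability vectors $\tilde e$ and $\tilde e'$ by adding the missing mass at $a=0$. Independently of $\omega$, draw an infinite sequence of independent pairs $(a,y)$, where $a$ is a uniform type and $y$ is a uniform real number between $0$ and $1$. Let $\alpha(v^b)$ be the type in the first pair with $y\le\tilde e_a$, and define $\beta(v^{b'})$ in the same way from $\tilde e'$. Consider the first pair accepted by either rule. For a fixed $\omega$, it shows that both outputs equal $a$ with probability at least
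\[
\frac{\min\{\tilde e_a,\tilde e'_a\}}{\sum_{a'}\max\{\tilde e_{a'},\tilde e'_{a'}\}}\ge\frac12\min\{e_a,e'_a\}.
\]
For almost every fixed sequence of pairs, $\alpha$ and $\beta$ are well-defined functions to which Lemma~\ref{lem:profiles}(b) applies. Therefore
\[
\avg_\omega\sum_{a=v^b_1}^w\min\{e_a,e'_a\}\le\frac8M .
\]
Since $\sum_a\max\{e_a,e'_a\}\le1/2$, the Cauchy--Schwarz inequality bounds the average of the last sum in (\ref{eq:cross}) by $\sqrt{4/M}=2\gamma$.

\vspace{1mm}\noindent$\triangleright$ \emph{Summation.} By Jensen's inequality, (\ref{eq:diag}) and (\ref{eq:cross}),
\[
\Psi^2\le\avg_\omega\Big\|\sum_b\bar g^b\Big\|^2\le\frac\Psi q+q\gamma+X+3q(q-1)\gamma\le\frac\Psi q+X+3q^2\gamma .
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We begin with an observation on any bipartite graph with all loads equal to $1/2$. Suppose, for a contradiction, that $\sum_i\theta_i\ge(1-\eps)n/2$. Put $\phi_i=1/2-\E x_i$. A link cannot send more than has arrived, so $\phi_i\ge0$. For a large enough horizon $T$ we also have
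\begin{equation}\label{eq:loss}
\sum_i\phi_i\le\eps n .
\end{equation}
Let $y_i=x_i$ on the first side of the graph and $y_i=1-x_i$ on the second. For adjacent links, $|y_i-y_j|=1-x_i-x_j$, and so
\begin{equation}\label{eq:edge}
\E|y_i-y_j|=\phi_i+\phi_j .
\end{equation}
For any two links on opposite sides, adjacent or not,
\begin{equation}\label{eq:opposite}
x_ix_j\le|y_i-y_j| .
\end{equation}

\subsection{Paths}
Let $\eps\le1/100$ and $\ell=\lfloor1/(100\eps)\rfloor$. Take a path with links $0,1,\dots,z$, where $z=2\ell+1$. Link $z$ has type $1$ and the others have type $0$. Use the sizes (\ref{eq:sizes}) with $\gamma=1/16$. If $r\le2\ell$, then $S_0(r)=s(0)$. So $g=\Pi_1x_0$ satisfies $\E(g-1/2)^+\le\gamma$ by (\ref{eq:fast}), while $\|x_z-\Pi_1x_z\|\le\gamma$ by (\ref{eq:slow}). Using $g(1-x_z)\le(1-x_z)/2+(g-1/2)^+$, we obtain
\[
\langle x_0,x_z\rangle\ge\langle g,x_z\rangle-\gamma\ge\E g-\frac{1-\E x_z}2-2\gamma=\frac18-\phi_0-\frac{\phi_z}2 .
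\]
On the other hand, (\ref{eq:edge}) and (\ref{eq:opposite}) give $\langle x_0,x_z\rangle\le2\sum_i\phi_i$. By (\ref{eq:loss}),
\[
\frac18\le3\eps(2\ell+2)\le12\eps\ell\le0.12,
\]
a contradiction. Since $2\ell\ge1/(100\eps)$, this proves the statement for paths.

\subsection{Graphs of maximum degree three}
Take $q=2$, $M=14400$, and $L$ as in (\ref{eq:L}). If $L<0$, then $2^{\log^*k}$ is bounded by an absolute constant, and the path proves the theorem once $c_0$ is small enough. So let $L\ge0$.

There are constants $h_0\in(0,1]$ and $n_0$ such that, for every even number of vertices that is at least $n_0$, some $3$-regular graph has at least $h_0|S|$ edges leaving each set $S$ of at most half its vertices \cite{bollobas}. Repeat every outcome of $\Omega$ exactly $2n_0$ times. This preserves Lemma~\ref{lem:profiles}, and makes the size of every group even and at least $n_0$. Form a graph $\Gamma$ on the ports by placing such an expander on each group and adding a matching edge between $(\omega,1)$ and $(\omega,2)$ for each $\omega$. Ports adjacent in $\Gamma$ have interlacing profiles.

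Let $\eps\le\eps_0=h_0/2640$ and $\ell=\lfloor\eps_0/\eps\rfloor$. We obtain the conflict graph $G$ from $\Gamma$ as follows.
\begin{itemize}
\item Extend each port $u$ to a path $u,u',u''$. Keep its matching edge and one expander edge at $u$, and move the ends of the other two expander edges to $u''$.
\item Replace each expander edge by a path of length $2\ell$, and each matching edge by a path of length $2\ell+1$.
\item Give type $0$ to every link that is not a port.
\end{itemize}
The graph $G$ has maximum degree three. It is bipartite, with the ports $(\omega,b)$ on side $b$. Since $\Gamma$ has $2|\Omega|$ vertices, $3|\Omega|$ expander edges and $|\Omega|$ matching edges,
\[
n=(8\ell+3)|\Omega|\le11\ell|\Omega|=O(k^2/\eps).
\]

Use the sizes (\ref{eq:sizes}) with $\gamma=M^{-1/2}$, and let $r<2\ell\cdot2^L$. Two ports within $r$ hops in $G$ are fewer than $d=2^L$ hops apart in $\Gamma$. By (\ref{eq:chain}), a port $u$ with profile $v$ has $S_u(r)\le s(v_d)$. So Lemma~\ref{lem:energy} applies to every $(r,F)$-local policy, and gives
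\begin{equation}\label{eq:two}
\Psi^2-\Psi/2\le X+0.1 .
\end{equation}
By (\ref{eq:loss}), $\Psi\ge1-\eps n/|\Omega|\ge1-11\eps\ell\ge0.9$. The left side of (\ref{eq:two}) is therefore at least $0.36$. We finish by showing that $X\le0.1$.

Each edge of $\Gamma$ corresponds to a route in $G$ between its two ports, and each edge of $G$ lies on at most two routes. By the triangle inequality, (\ref{eq:edge}) and (\ref{eq:loss}),
\begin{equation}\label{eq:routes}
\sum_{\{i,j\}\in\Gamma}\E|y_i-y_j|\le2\cdot3\sum_i\phi_i\le6\eps n .
\end{equation}
Let $C$ be a group with average activity $g$, and let $S\subseteq C$ be the set of its ports that transmit in a given slot and outcome. By expansion,
\[
\sum_{i\in C}|x_i-g|=\frac{2|S|\,|C\setminus S|}{|C|}\le\frac2{h_0}\sum_{\{i,j\}\in\Gamma:\ i,j\in C}|y_i-y_j| .
\]
For the matched ports $i=(\omega,1)$ and $j=(\omega,2)$, (\ref{eq:opposite}) gives
\[
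g^1_\omega g^2_\omega\le|y_i-y_j|+|x_i-g^1_\omega|+|x_j-g^2_\omega| .
\]
Sum this over $\omega$, apply the expansion bound to every group, and take means. With (\ref{eq:routes}), we get
\[
X\le\frac2{|\Omega|}\cdot\frac2{h_0}\cdot6\eps n\le\frac{264\,\eps\ell}{h_0}\le0.1 .
\]
This contradicts (\ref{eq:two}). Finally, $2\ell\ge\eps_0/\eps$, and $2^L$ is an absolute constant times $2^{\log^*k}$. So the range $r<2\ell\cdot2^L$ includes all $r\le c_0\,2^{\log^*k}/\eps$ when $c_0$ is small enough. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:collapse}}\label{app:collapse}
Take $M=9q^8\le q^{12}$. Then $M^{3M}\le2^{M^3}\le2^{2^{36q}}$, and $36q\le2^{2^{2^q}}$ for $q\ge2$. So $\log^*(M^{3M})\le\log^*q+5$, and (\ref{eq:L}) gives $L\ge\log^*k-\log^*q-6$. The assumption on $r$ now yields $L\ge1$ and $r<2^L=d$.

Let the links be exactly the ports. Join $(\omega,b)$ and $(\omega',b')$ whenever $b\ne b'$ and their profiles interlace. This graph is $q$-partite, and its total load is $|\Omega|$. Use the sizes (\ref{eq:sizes}) with $\gamma=M^{-1/2}$. By (\ref{eq:chain}), a port $u$ with profile $v$ has $S_u(r)\le s(v_d)$, so Lemma~\ref{lem:energy} applies to every $(r,F)$-local policy.

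For $b\ne b'$, every port in the group of $(\omega,b)$ conflicts with every port in the group of $(\omega,b')$. Hence $X=0$, and the lemma gives
\[
\Psi^2\le\frac\Psi q+\frac1{q^2}.
\]
It follows that $\Psi\le2/q$ for every horizon $T$ divisible by $U_k$. Letting $T\to\infty$, we obtain
\[
\sum_i\theta_i\le\frac2q\,|\Omega|=\frac2q\sum_i\lambda_i .
\]
\hfill$\blacksquare$

\end{document}
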